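# Cross-validation of distributed spectral algorithms without truncation: sharp rates and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Lin and Zhou proposed to tune distributed spectral algorithms on a validation set. The standard theory of this rule requires truncated estimators, and theirs are not truncated. We determine what this costs. Suppose that the outputs are bounded, the regularity $r\ge1/2$ is within the qualification of the filter, the effective dimension has exponent $\beta$, and the number of machines obeys their restriction. Take training and validation sets of size $N$ and a geometric parameter grid with smallest element $\lambda_0\le N^{-1/(2r+\beta)}$. We prove that the worst-case mean squared error has the exact order
$$N^{-\frac{2r}{2r+\beta}}+\frac1{N^2\lambda_0}.$$
The Gaussian kernel on $[0,1]$ attains the second term for every filter. For this kernel, one machine and a grid extending to zero, the rule also fails on fixed distributions. With uniform inputs and three-valued noise, its mean squared error is infinite exactly when the validation set (of size at least two) is smaller than the training set. For equal sizes the error is at least $(\pi^2/4-o(1))^N$. For another fixed distribution, cross-validated Tikhonov regularization is not even consistent in probability.

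Keywords: distributed learning, spectral algorithm, cross-validation, Gaussian kernel, lower bound

## 1. Introduction

Distributed learning processes a large sample in separate blocks and averages the results. Guo, Lin and Zhou [5] proved that spectral algorithms keep their optimal learning rates under this operation if the blocks are not too small. Their regularization parameter depends on the unknown regularity of the regression function. For practical use they suggested cross-validation, and they asked for data-driven strategies with a rigorous justification. In this paper we find how far their rates extend to the rule they suggested.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$ with $\sup_xK(x,x)=1$. Let $(\mathcal H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space, and write $K_x=K(\cdot,x)$. A probability measure $\rho$ on $\mathcal X\times\mathbf R$ has marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

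A training set $D=\{(x_i,y_i)\}_{i=1}^N$ is drawn independently from $\rho$ and divided, according to a fixed partition of the indices, into $D_1,\dots,D_m$. Define
$$L_Kf=\int f(x)K_x\,d\rho_X,\qquad L_{K,D_j}f=\frac1{|D_j|}\sum_{(x,y)\in D_j}f(x)K_x .$$
The distributed spectral algorithm with filter function $g_\lambda$ is
$$\overline f_{D,\lambda}=\sum_{j=1}^m\frac{|D_j|}{N}f_{D_j,\lambda},\qquad f_{D_j,\lambda}=g_\lambda(L_{K,D_j})\frac1{|D_j|}\sum_{(x,y)\in D_j}yK_x. \tag{1}$$
Given a parameter set $\Lambda$ and an independent validation set $D'=\{(x_i',y_i')\}_{i=1}^{N'}$ from $\rho$, cross-validation returns
$$\hat f=\overline f_{D,\hat\lambda},\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{i=1}^{N'}\big(\overline f_{D,\lambda}(x_i')-y_i'\big)^2. \tag{2}$$
Ties are broken in any measurable way. For equal blocks and $N'=N$, this is the rule (13) of [5].

The analysis of Caponnetto and Yao [2], to which [5] refers, truncates each candidate to the range of the outputs. Without truncation, a candidate may fit the validation data well and be very large on a set that these data miss. Our purpose is to measure this effect exactly. We show that it is governed by the smallest element of $\Lambda$.

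## 2. Main results

### *2.1. Filter functions and assumptions*

**Definition 1.** Functions $g_\lambda:[0,1]\to\mathbf R$, $0<\lambda\le1$, form a filter with qualification $\nu_g\ge\frac12$ if there are constants $b\ge1$ and $\gamma_\nu$ such that, for $0<\sigma\le1$,
$$|g_\lambda(\sigma)|\le b/\lambda,\qquad|\sigma g_\lambda(\sigma)|\le b, \tag{3}$$
$$|1-\sigma g_\lambda(\sigma)|\sigma^\nu\le\gamma_\nu\lambda^\nu,\qquad0<\nu\le\nu_g. \tag{4}$$

Examples are Tikhonov regularization $g_\lambda(\sigma)=(\sigma+\lambda)^{-1}$, spectral cut-off, and Landweber iteration with $1/\lambda$ steps.

We always assume $|y|\le M$. Learning rates are stated under the conditions
$$f_\rho=L_K^ru_\rho\ \text{ with }u_\rho\in L^2_{\rho_X},\qquad\mathcal N(\lambda):=\mathrm{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-\beta}\quad\forall\lambda>0, \tag{5}$$
where $\frac12\le r\le\nu_g$ and $0<\beta\le1$. Put $\lambda_N=N^{-1/(2r+\beta)}$. By [5, theorem 1 and corollary 1], if
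$$|D_1|=\dots=|D_m|,\qquad m\le N^{\frac{\min\{2,\,2r-1\}}{2r+\beta}}, \tag{6}$$
then
$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\le\tilde CN^{-\frac{2r}{2r+\beta}}\qquad\text{for }\lambda_N\le\lambda\le\min\{4\lambda_N,1\}. \tag{7}$$
Here $\tilde C$ depends only on the filter, $r$, $C_0$, $M$ and a bound for $\|u_\rho\|_\rho$. The cited corollary takes $\lambda=\lambda_N$. The bound in the cited theorem grows by at most a constant factor when $\lambda$ is multiplied by a number in $[1,4]$, which gives (7).

### *2.2. Sharp rates for cross-validation*

For finite $\Lambda\subset(0,1]$, write $\lambda_0=\min\Lambda$ and
$$H_\lambda^2=4b^2\Big(\|f_\rho\|_K^2+M^2+\frac{M^2}{N\lambda}\Big).$$
Our first result, proved in section 5, holds for every kernel, filter and partition.

**Theorem 1.** *If $f_\rho\in\mathcal H_K$ and $\Lambda\subset(0,1]$ is finite, then for $0<\theta<1$,*
$$(1-\theta)^2E\|\hat f-f_\rho\|_\rho^2\le E\min_{\lambda\in\Lambda}\|\overline f_{D,\lambda}-f_\rho\|_\rho^2+\frac{C}{\theta^2N'}\sum_{\lambda\in\Lambda}H_\lambda^2, \tag{8}$$
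*where $C$ is an absolute constant. The sum may be replaced by $H_{\lambda_0}^2\log^2(3N'|\Lambda|)$.*

The proof allows each candidate its own partition, with one term of the sum per candidate. It therefore covers the joint selection of $m$ and $\lambda$ in [5, equation (14)], provided all candidates share one validation set.

Our counterexamples, proved in section 6, use the Gaussian kernel
$$K(x,t)=\mathrm e^{-(x-t)^2},\qquad\mathcal X=[0,1]. \tag{9}$$
Expanding $\mathrm e^{2xt}$ shows that the $(n+1)$th eigenvalue of $L_K$ is at most $\sum_{j\ge n}2^j/j!$. So the second condition in (5) holds for every marginal and every $\beta$. Except in theorem 5, we take
$$y\text{ independent of }x,\qquad\mathrm{Prob}[y=0]=\tfrac12,\qquad\mathrm{Prob}[y=1]=\mathrm{Prob}[y=-1]=\tfrac14. \tag{10}$$
Then $f_\rho=0$, and the first condition in (5) holds for every $r$.

**Theorem 2.** *Consider the kernel (9) and any filter. There are $c>0$ and $N_0$, depending only on $\gamma_{1/2}$, with the following property. Let $N'=N\ge N_0$ and $\min_j|D_j|\ge16\log N$, and let $\Lambda\subset(0,1]$ be finite with $\lambda_0\le c$. Then for some marginal supported on three points, with outputs (10),*
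$$\mathrm{Prob}\Big[\|\hat f-f_\rho\|_\rho^2\ge\frac c{N^2\lambda_0}\Big]\ge c.$$

Let $\Lambda_J=\{4^{-j}:0\le j\le J\}$. Let $\mathcal P$ be the class of pairs $(K,\rho)$ satisfying $|y|\le1$ and (5) with $\|u_\rho\|_\rho\le1$ and $C_0=3$.

**Corollary 1.** *Let $\frac12\le r\le\nu_g$, $0<\beta\le1$ and $N'=N$. Assume (6), and let $\Lambda=\Lambda_J$ with $\lambda_0=4^{-J}\le\lambda_N$. For all sufficiently large $N$,*
$$\sup_{(K,\rho)\in\mathcal P}E\|\hat f-f_\rho\|_\rho^2\asymp N^{-\frac{2r}{2r+\beta}}+\frac1{N^2\lambda_0}.$$
*The constants and the threshold for $N$ depend only on $r$, $\beta$ and the filter.*

In this setting, cross-validation attains the optimal rate if and only if
$$\lambda_0\gtrsim N^{-1-\frac\beta{2r+\beta}}.$$
It is uniformly consistent if and only if $N^2\lambda_0\to\infty$. The choice $\lambda_0\asymp1/N$ is optimal for all $r$ and $\beta$ allowed in the corollary. For Landweber iteration, the largest admissible number of steps has order $N^{1+\beta/(2r+\beta)}$.

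### *2.3. Examples with a grid extending to zero*

The distribution in theorem 2 depends on $N$ and $\lambda_0$. We now fix the distribution, take $m=1$, and use
$$\Lambda_\infty=\{4^{-j}:j\ge0\}\cup\{0\}.$$
Here $f_{D,0}=\lim_{\lambda\to0}f_{D,\lambda}$. By (4), this is the function in $\mathrm{span}\{K_{x_i}\}$ that interpolates the mean output at each training input. Including it ensures that the minimum in (2) exists.

**Theorem 3.** *Consider the kernel (9), uniform inputs, outputs (10), any filter, $m=1$ and $\Lambda=\Lambda_\infty$. For $N,N'\ge2$ and $q>0$,*
$$E\|\hat f-f_\rho\|_\rho^q<\infty\quad\Longleftrightarrow\quad q<1+\frac{N'}{N-1}.$$
*In particular, the mean squared error is finite if and only if $N'\ge N$.*

Thus the equal split of [5] is the critical one. At this split the error is finite, but it grows exponentially with the sample size.

**Theorem 4.** *In the setting of theorem 3 with $N'=N$,*
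$$\liminf_{N\to\infty}\big(E\|\hat f-f_\rho\|_\rho^2\big)^{1/N}\ge\frac{\pi^2}4.$$

The lower bounds in theorems 3 and 4 are proved for all minimizers in (2) simultaneously. By Fatou's lemma, they also hold for the lower limit as $J\to\infty$ of the expected errors with $\Lambda_J$. So they do not depend on admitting $\lambda=0$.

These two bounds come from rare samples. In the last example the probability of failure does not vanish.

**Theorem 5.** *Consider the kernel (9), Tikhonov regularization, $m=1$, $N'=N$ and $\Lambda=\Lambda_\infty$. There is a distribution with bounded outputs, whose regression function is a leading eigenfunction of $L_K$, such that*
$$\limsup_{N\to\infty}\mathrm{Prob}\big[\|\hat f-f_\rho\|_\rho\ge N\big]>0.$$

## 3. Related work and discussion

The rates of distributed spectral algorithms in [5, 8, 10] use parameters chosen from $r$ and $\beta$. Oracle inequalities for validation are classical when the candidates are bounded or truncated [2, 6, 13]. The first step of our proof, a comparison in the empirical norm of the validation set, is also standard; see [15]. Other data-driven rules for a single machine include the Lepskii principle [1] and the discrepancy principle [3].

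The closest result we know is that of Maillard, Arlot and Lerasle [9, theorem 4.3], who already used a lower bound on $\lambda$ in place of truncation. They treat penalized kernel estimators with Lipschitz losses on one machine. For median regression they obtain a remainder of order $(\log N)^{3/2}/N$ with $\lambda_0=N^{-1/2}$. Theorem 1 concerns the square loss, arbitrary filters and arbitrary partitions. On a geometric grid it gives a remainder of order $(\log N)/N$ down to $\lambda_0\asymp1/N$. Theorem 2 shows that its dependence on $\lambda_0$ is exact. We know of no earlier matching bounds for (2).

It is well known that untruncated least squares estimators can have very large expected error under random design [6, chapter 10]. Theorems 3–5 show that an independent validation set need not remove this instability, even when $\Lambda$ contains parameters satisfying (7).

Our examples use the relation between Gaussian and polynomial interpolation, studied in the flat limit by Driscoll and Fornberg [4]. The idea of expressing this relation through the Harish-Chandra–Itzykson–Zuber integral, as in lemma 1, is due to Yarotsky [16].

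**Remark.** We do not claim that $\pi^2/4$ is the exact growth rate. Theorems 3–5 are proved only for one machine, and theorem 5 only for Tikhonov regularization.

## 4. A restricted moment inequality for bounding norms

Given the inputs, the error of (1) at each point is a bounded term plus a sum of independent variables. Cutting off its tails would cost a factor $\log N$. The following proposition avoids this loss. In sections 4 and 5, $\|\cdot\|_p$ is the norm of $L^p_{\rho_X}$, $\|\cdot\|_{L^p(\Omega)}$ is the $p$th moment norm of a random variable, and $C,c$ are positive absolute constants.

**Proposition 1.** *Let $a_0,\dots,a_N$ be measurable functions with $|a_0|\le H$ and $\sum_{i\ge1}a_i^2\le H^2$ everywhere. Let $\epsilon_1,\dots,\epsilon_N\in[-1,1]$ be independent and centered, and put $F=a_0+\sum_i\epsilon_ia_i$. For every $\tau>0$, the event $\mathcal A=\{\|F\|_2^2\le\tau\}$ satisfies*
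$$E\big[\|F\|_6^6\,\mathbf 1_{\mathcal A}\big]\le CH^4\tau.$$

**Proof.** *Step 1.* Suppose that $a_0=0$ and the $\epsilon_i$ are symmetric. We prove the stronger bound
$$\big\|\,\|F\|_6^6\,\mathbf 1_{\mathcal A}\big\|_{L^2(\Omega)}\le CH^4\tau. \tag{11}$$
By conditioning on the $|\epsilon_i|$ and absorbing them into the $a_i$, we may assume that $\epsilon=(\epsilon_i)$ consists of independent random signs.

Write $a=(a_i)_{i\ge1}$ and $G=\int aa^Td\rho_X$. Define $\tilde G=\min\{G/\tau,1\}$ by spectral calculus, and let $d=\mathrm{Tr}\,\tilde G$. Then $\|\tilde G\|\le1$, $\|\tilde G\|_{HS}^2\le d$, and $\epsilon^T\tilde G\epsilon\le1$ on $\mathcal A$. The Hanson–Wright inequality [12] states that
$$\mathrm{Prob}\big[|\epsilon^T\tilde G\epsilon-d|\ge t\big]\le2\exp\big(-c\min\{t^2/\|\tilde G\|_{HS}^2,\ t/\|\tilde G\|\}\big).$$
Taking $t=d/2$ when $d\ge2$, we get $\mathrm{Prob}[\mathcal A]\le C\mathrm e^{-cd}$ for all $d$.

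Let $\Pi$ be the spectral projection of $G$ for the eigenvalues above $\tau$. Then
$$\mathrm{rank}\,\Pi\le d,\qquad\int|(I-\Pi)a|^2d\rho_X\le d\tau.$$
Split $F=F_1+F_2$, with $F_1=\langle a,\Pi\epsilon\rangle$ and $F_2=\langle(I-\Pi)a,\epsilon\rangle$. We have $\|F_1\|_\infty\le H|\Pi\epsilon|$, and $\|F_1\|_2^2\le2\tau+2\|F_2\|_2^2$ on $\mathcal A$. Hence, on $\mathcal A$,
$$\|F\|_6^6\le Y:=64H^4|\Pi\epsilon|^4(\tau+\|F_2\|_2^2)+32\|F_2\|_6^6.$$
The inequalities of Minkowski and Khintchine give
$$\big\||\Pi\epsilon|^2\big\|_{L^{16}(\Omega)}\le Cd,\qquad\big\|\|F_2\|_2^2\big\|_{L^8(\Omega)}\le Cd\tau,$$
$$\big\|\|F_2\|_6^6\big\|_{L^4(\Omega)}\le C\int|(I-\Pi)a|^6d\rho_X\le CH^4d\tau.$$
By Hölder's inequality, the left side of (11) is at most
$$\|Y\|_{L^4(\Omega)}\mathrm{Prob}[\mathcal A]^{1/4}\le CH^4\tau(1+d)^3\mathrm e^{-cd/4}.$$
This proves (11).

*Step 2.* In the general case, assume $p=\mathrm{Prob}[\mathcal A]>0$ and put $\bar F=E[F|\mathcal A]$. Jensen's inequality gives $\|\bar F\|_2^2\le\tau$ and $\bar F(x)^4\le E[F(x)^4]/p\le CH^4/p$. Therefore $p\|\bar F\|_6^6\le CH^4\tau$.

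Let $(F',\mathcal A')$ be an independent copy of $(F,\mathcal A)$. Step 1 applies to $(F-F')/2$, whose squared norm is at most $\tau$ on $\mathcal A\cap\mathcal A'$. This event has probability $p^2$. By the Jensen and Schwarz inequalities,
$$E\big[\|F-\bar F\|_6^6\mathbf 1_{\mathcal A}\big]\le\frac1pE\big[\|F-F'\|_6^6\mathbf 1_{\mathcal A\cap\mathcal A'}\big]\le\frac1p\cdot CH^4\tau\cdot p.$$
The two estimates together prove the proposition. □

## 5. Deriving error bounds for cross-validation

Write $F_\lambda=\overline f_{D,\lambda}-f_\rho$, let $P'$ denote the average over $D'$, and set
$$Z_\lambda=\big((1-\theta)\|F_\lambda\|_2^2-P'F_\lambda^2\big)_+.$$
This quantity measures the error that the validation inputs miss.

**Proposition 2.** *For finite $\Lambda$ and $0<\theta<1$,*
$$(1-\theta)^2E\|F_{\hat\lambda}\|_2^2\le E\min_\lambda\|F_\lambda\|_2^2+\frac{2M^2\log|\Lambda|}{\theta N'}+E\max_\lambda Z_\lambda.$$

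**Proof.** Condition on $D$, let $\lambda'$ minimize $\|F_\lambda\|_2$, and write $\epsilon=y-f_\rho(x)$. Put $W_\lambda=2P'(\epsilon F_\lambda)-\theta P'F_\lambda^2$. By (2),
$$(1-\theta)P'F_{\hat\lambda}^2\le P'F_{\lambda'}^2-2P'(\epsilon F_{\lambda'})+\max_\lambda W_\lambda.$$
The first two terms on the right have total mean $\|F_{\lambda'}\|_2^2$. Hoeffding's lemma, applied given the validation inputs, yields $E\mathrm e^{tW_\lambda}\le1$ for $t=\theta N'/(2M^2)$. So $E\max_\lambda W_\lambda\le t^{-1}\log|\Lambda|$. It remains to use $(1-\theta)\|F_{\hat\lambda}\|_2^2\le P'F_{\hat\lambda}^2+\max_\lambda Z_\lambda$. □

**Proof of theorem 1.** Condition on the training inputs. Then $F_\lambda=a_0+\sum_i\epsilon_ia_i$, where $\epsilon_i=(y_i-f_\rho(x_i))/(2M)$,
$$a_0=\sum_j\frac{|D_j|}N\big(g_\lambda(L_{K,D_j})L_{K,D_j}-I\big)f_\rho,$$
and $a_i=\frac{2M}Ng_\lambda(L_{K,D_j})K_{x_i}$ when the $i$th observation belongs to $D_j$. By (3), $|a_0|\le(b+1)\|f_\rho\|_K$ and
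$$\sum_{i\ge1}a_i(x)^2=\frac{4M^2}{N^2}\sum_j|D_j|\,\big\langle K_x,g_\lambda(L_{K,D_j})^2L_{K,D_j}K_x\big\rangle_K\le\frac{4b^2M^2}{N\lambda}.$$
So proposition 1 applies with $H=H_\lambda$.

Every nonnegative random variable $\xi$ satisfies
$$E\mathrm e^{-s\xi}\le\exp\big(-sE\xi+s^2E\xi^2/2\big),\qquad s\ge0. \tag{12}$$
Put $X=\|F_\lambda\|_2^2$. When $X>0$, Chernoff's bound with (12) gives
$$E[Z_\lambda|D]\le X\exp\Big(-\frac{\theta^2N'X^2}{2\|F_\lambda\|_4^4}\Big)\le\frac{4\|F_\lambda\|_6^6}{\theta^4N'^2X^2}.$$
In the last step we used $\mathrm e^{-t}\le t^{-2}$ and $\|F_\lambda\|_4^8\le X\|F_\lambda\|_6^6$.

Let $\tau=H_\lambda^2/(\theta^2N')$. On $\{X\le\tau\}$ we have $Z_\lambda\le\tau$. Splitting the rest into the events $\{2^j\tau<X\le2^{j+1}\tau\}$ and applying proposition 1, we obtain
$$EZ_\lambda\le\tau+\sum_{j\ge0}\frac4{4^jH_\lambda^4}\,CH_\lambda^42^{j+1}\tau\le C\tau.$$
Summing over $\lambda$ in proposition 2 proves (8).

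For the last assertion, put $H=H_{\lambda_0}$, $T^2=8H^2\log(3N'|\Lambda|)$ and $\xi_\lambda=\min\{F_\lambda^2,T^2\}$. Then
$$Z_\lambda\le(V_\lambda)_++\int(F_\lambda^2-T^2)_+\,d\rho_X,\qquad V_\lambda:=(1-\theta)\int\xi_\lambda\,d\rho_X-P'\xi_\lambda.$$
By (12), $E\mathrm e^{tV_\lambda}\le1$ for $t=2\theta N'/T^2$. So $E\max_\lambda(V_\lambda)_+\le t^{-1}\log(1+|\Lambda|)$. Hoeffding's inequality gives $\mathrm{Prob}[|F_\lambda(x)|>s]\le2\mathrm e^{-s^2/(8H^2)}$ for $s\ge2H$. Hence $E(F_\lambda(x)^2-T^2)_+\le16H^2/(3N'|\Lambda|)$ for every $x$. Inserting these bounds into proposition 2 completes the proof. □

## 6. Proving the lower bounds and examples

Every candidate lies in the span of the kernel sections at the training inputs. The next lemma controls such a function through its values at any set of nodes of the right size.

**Lemma 1.** *Let $K$ be the kernel (9). Let $t_1,\dots,t_n\in[0,1]$ be distinct, and let $s_1,\dots,s_n\in[0,1]$ be distinct. Every $f\in\mathrm{span}\{K_{t_i}\}$ satisfies*
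$$f(z)=\sum_{j=1}^nf(s_j)\,\ell_j(z)\,w_j(z),\qquad\ell_j(z)=\prod_{i\ne j}\frac{z-s_i}{s_j-s_i},\qquad z\in\mathbf C.$$
*Here the $w_j$ are entire functions independent of $f$, with $w_j(s_j)=1$. On $[0,1]$ they satisfy $\mathrm e^{-1}\le w_j\le\mathrm e$ and $|w_j'|\le\mathrm e$. For $|z|\le2$ they satisfy $|w_j(z)|\le\mathrm e^5$.*

**Proof.** The Harish-Chandra–Itzykson–Zuber formula [7] states that
$$\det\big(\mathrm e^{2t_is_k}\big)_{i,k}=c_n\prod_{i<k}(t_k-t_i)(s_k-s_i)\int\exp\Big(2\sum_ks_k\sum_it_i|U_{ik}|^2\Big)dU.$$
Here $c_n>0$ and $dU$ is the Haar probability measure on the unitary group of order $n$. In particular, the determinant is nonzero. Both sides are entire in each $s_k$, and $\sum_it_i|U_{ik}|^2\in[0,1]$. Replace $s_j$ by $z$ and apply Cramer's rule. This gives the stated expansion with
$$w_j(z)=\int_0^1\frac{K(z,t)}{K(s_j,t)}\,d\pi_j(t)$$
for a probability measure $\pi_j$ independent of $z$. The bounds follow from $\mathrm e^{-1}\le K\le1$ and $|\partial_xK|\le1$ on $[0,1]^2$, and from $|K(z,t)|\le\mathrm e^{(\mathrm{Im}\,z)^2}$. □

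**Proof of theorem 2.** Let $h=\sqrt{A\lambda_0}$, where $A$ is a constant chosen below. We take $c<1/A$, so that $h<1$. Put
$$\rho_X=\tfrac12(1-N^{-1})(\delta_0+\delta_h)+N^{-1}\delta_1.$$
Consider the event that no input equals $1$, and that each of $0$ and $h$ accounts for at least a quarter of the inputs in every $D_j$ and in $D'$. By Hoeffding's inequality, its probability is at least
$$(1-N^{-1})^{2N}\big(1-2(m+1)N^{-2}\big)\ge\tfrac1{10}$$
for large $N$. Condition on inputs in this event.

Let $P_j$ be the diagonal matrix of the proportions of $0$ and $h$ in $D_j$. Let $\mathbf y_j\in\mathbf R^2$ contain the mean outputs at these points, and let $\mathbf f_j$ contain the values of $f_{D_j,\lambda_0}$ there. Let $\mathbb K$ be the Gram matrix of $\{0,h\}$ and $G_j=P_j^{1/2}\mathbb KP_j^{1/2}$. Then
$$P_j^{1/2}\mathbf f_j=G_jg_{\lambda_0}(G_j)P_j^{1/2}\mathbf y_j.$$
The eigenvalues of $G_j$ are at least $(1-\mathrm e^{-h^2})/4\ge h^2/8$. By (4), $\mathbf f_j-\mathbf y_j=R_j\mathbf y_j$, where $R_j$ depends only on the inputs and $\|R_j\|^2\le32\gamma_{1/2}^2/A$. Define
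$$\mathbf u=N^{-1/2}\sum_j|D_j|\mathbf f_j,\qquad\mathbf v=N^{-1/2}\sum_j|D_j|\mathbf y_j.$$
The $\mathbf y_j$ are independent and centered, with $E|\mathbf y_j|^2\le4/|D_j|$. Hence $E|\mathbf u-\mathbf v|^2\le128\gamma_{1/2}^2/A$.

Let $\mathbf v'$ be $\sqrt N$ times the vector of mean validation outputs at $0$ and $h$. The four coordinates of $\mathbf v$ and $\mathbf v'$ are independent. Each is a sum of between $N/4$ and $N$ outputs, with weights in $[N^{-1/2},4N^{-1/2}]$. By the Berry–Esseen theorem, for large $N$ both vectors lie within $1/20$ of $(-1,1)$ with probability at least $2c_0$, where $c_0>0$ is absolute. Choose $A$ so that $\mathrm{Prob}[|\mathbf u-\mathbf v|>1/20]\le c_0$. With probability at least $c_0$, all three approximations hold, and then $|\mathbf u-\mathbf v'|\le3/20$.

Up to a constant, the validation error of a function $f$ is a weighted squared distance between $\sqrt N(f(0),f(h))$ and $\mathbf v'$, with weights in $[\frac14,\frac34]$. Comparison with $\lambda_0$ therefore gives
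$$\big|\sqrt N(\hat f(0),\hat f(h))-(-1,1)\big|\le\frac{3\sqrt3+1}{20}<\frac12.$$
Apply lemma 1 with nodes $0$ and $h$. At $z=1$ both terms are positive, so $\hat f(1)\ge(2\mathrm eh\sqrt N)^{-1}$. Thus $\|\hat f\|_\rho^2\ge(4\mathrm e^2AN^2\lambda_0)^{-1}$ with probability at least $c_0/10$. □

**Proof of corollary 1.** On $\mathcal P$ we have $\|f_\rho\|_K\le1$. Also
$$\sum_{\lambda\in\Lambda_J}\lambda^{-1}\le\frac4{3\lambda_0},\qquad J\le\log_4N+\frac1{N\lambda_0}.$$
The grid contains a parameter to which (7) applies. So the upper bound follows from (8) with $\theta=\frac12$.

Under (6), the blocks have size at least $N^{(1+\beta)/(2r+\beta)}$. Hence theorem 2 applies for large $N$. Its distribution belongs to $\mathcal P$, since $\mathcal N(\lambda)\le\min\{3,1/\lambda\}\le3\lambda^{-\beta}$. This gives the second term of the lower bound.

The first term is the usual minimax bound, which we verify for $\mathcal P$. Take the identity kernel on $\{0,\dots,d\}$, where $d=\lfloor\lambda_N^{-\beta}\rfloor$. Give mass $\lambda_N$ to each of $1,\dots,d$ and the remaining mass to $0$. Let $y\in\{\pm1\}$, $f_\rho(0)=0$, and $f_\rho(j)=\pm a$ for $j\ge1$, where $a^2=(4N\lambda_N)^{-1}\le\frac14$. Then $\|u_\rho\|_\rho^2\le\frac14$ and $\mathcal N(\lambda)\le2\lambda^{-\beta}$. Changing one sign changes the law of $(D,D')$ by a Kullback–Leibler divergence of at most $6N\lambda_Na^2=\frac32$. Assouad's lemma [14, theorem 2.12] gives a lower bound of order $d\lambda_Na^2\asymp N^{-2r/(2r+\beta)}$. □

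**Proof of theorem 3.** Constants in this proof may depend on $N$, $N'$ and $b$. The inputs are almost surely distinct. By (3), $|\hat f(x_i)|\le b\sqrt N$ at the training inputs. Since $\|f_{D,1}\|_\infty\le b$, comparison with $\lambda=1$ in (2) bounds $\hat f$ by a constant at the validation inputs as well.

*Finiteness.* Among the $N+N'$ inputs, choose $s_1,\dots,s_N$ maximizing $\prod_{i<j}|s_i-s_j|$. Put $\Delta=\min_j\prod_{i\ne j}|s_j-s_i|$. Lemma 1 gives $\|\hat f\|_\rho\le C/\Delta$.

Suppose that $\Delta\le t$. By maximality, there are $N-1$ inputs whose monic node polynomial $\omega$ satisfies $|\omega|\le t$ at all the other $N'+1$ inputs. For a fixed choice of $N-1$ indices, let $S$ be the length of $\{x\in[0,1]:|\omega(x)|\le t\}$. Every point of this set is within $t^{1/(N-1)}$ of a root, so $S\le Ct^{1/(N-1)}$. For $0<\alpha<1$, Markov's inequality gives
$$ES\le t^\alpha\sup_x\Big(\int_0^1|x-s|^{-\alpha}ds\Big)^{N-1}=C_\alpha t^\alpha.$$
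A union bound over the choices of indices yields
$$\mathrm{Prob}[\Delta\le t]\le C\,ES^{N'+1}\le C_\alpha t^{\alpha+N'/(N-1)}.$$
Taking $\alpha$ close to $1$ proves finiteness for $q<1+N'/(N-1)$.

*Divergence.* Let $0<\delta\le\frac14$, $0<\eta\le\delta/4$ and $0<h\le1/(8N+8)$. Use the coordinate $\zeta=(x-x_1)/h$. Consider the event on which $x_1\in[\frac14,\frac12]$, $y_1=1$, and:

- $x_1'$ has coordinate within $\eta$ of $0$, with output $1$;
- $x_2$ and all $x_j'$ with $j\ge2$ have coordinates within $\eta$ of $\delta$, with outputs $-1$;
- $x_j$ has coordinate within $\eta$ of $j$, with output $0$, for $3\le j\le N$.

Its probability is $c(\eta h)^{N+N'-1}$.

Express $f_{D,0}$ by lemma 1 with the training inputs as nodes. The values of the $\ell_j$ at the validation inputs depend continuously on the coordinates and do not depend on $h$ or $x_1$. The $w_j$ equal $1+O(h)$ there. So, given $\delta$, we can fix $\eta$ and $h_0$ such that the sum in (2) for $\lambda=0$ is at most $\frac14$ whenever $h\le h_0$. Consequently $\hat f(x_1')\ge\frac12$ and $\hat f(x_2')\le-\frac12$.

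Now expand $\hat f$ with the nodes $x_1',x_2',x_3,\dots,x_N$. On $[\frac34,1]$, the polynomials $\ell_1$ and $\ell_2$ have opposite signs and moduli at least $c\delta^{-1}h^{1-N}$. The others have moduli at most $Ch^{1-N}$. These constants do not depend on $\delta$, $\eta$ or $h$. For a sufficiently small fixed $\delta$, it follows that $|\hat f|\ge h^{1-N}$ on $[\frac34,1]$. Since $h\le h_0$ is arbitrary,
$$\mathrm{Prob}\big[\|\hat f\|_\rho\ge T\big]\ge cT^{-1-N'/(N-1)}$$
for all large $T$. This proves divergence, including at the critical exponent. □

**Proof of theorem 4.** Fix $0<h<a<\frac12<z_0<1$, and put $I=[0,h]$ and $I'=[z_0,1]$. Let $\mu$ be the arcsine law on $I$, with density $p(x)=(\pi\sqrt{x(h-x)})^{-1}$. Its potential
$$U(z)=\int\log|z-t|\,d\mu(t)$$
is continuous on $\mathbf C$ and harmonic off $I$. It equals $\log(h/4)$ on $I$ and is larger elsewhere [11]. Put $\Gamma=U(a)-\log(h/4)>0$.

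Fix a small $\varepsilon>0$. We write $A\preceq B$ if $A\le\mathrm e^{C\varepsilon N}B$ for all large $N$, where $C$ depends only on $h$, $a$ and $z_0$.

*Step 1: an event and its probability.* Call $(t_2,\dots,t_N)\in I^{N-1}$ regular if $\omega(z)=\prod_j(z-t_j)$ satisfies, for all $j$ and all $|z|\le2$,
$$\Big|\frac{\omega(z)}{z-t_j}\Big|\le\mathrm e^{N(U(z)+\varepsilon)},\qquad|\omega'(t_j)|\ge(h/4)^N\mathrm e^{-N\varepsilon},\qquad|\omega(a)|\ge\mathrm e^{N(U(a)-\varepsilon)}. \tag{13}$$
Under $\mu^{N-1}$, each condition holds with probability tending to one.

For the first, replace $\log|z-t|$ by $\log\max\{|z-t|,\eta\}$. By Dini's theorem, the $\mu$-integrals of these functions decrease to $U$ uniformly on the disc as $\eta\to0$. For fixed $\eta$ the functions are bounded and uniformly Lipschitz, so the law of large numbers holds uniformly in $z$. Omitting one term changes the sum by $O(1)$.

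For the second, condition on $t_j$. The variables $\log|t_j-t_i|$, $i\ne j$, are independent, with mean $\log(h/4)$ and fourth moments bounded uniformly in $t_j$. So the failure probability is $O(N^{-2})$ for each $j$. The third condition is the ordinary law of large numbers.

Moreover,
$$\int\log p\,d\mu=-\log\pi-\tfrac12\big(U(0)+U(h)\big)=\log\frac4{\pi h}.$$
Hence $\prod_jp(t_j)\le(4/(\pi h))^N\mathrm e^{N\varepsilon}$ with $\mu^{N-1}$-probability tending to one. The regular tuples therefore have Lebesgue measure $\succeq(\pi h/4)^N$.

Let $\mathcal E$ be the event on which:

- $(x_j)_{j\ge2}$ and $(x_j')_{j\ge2}$ are regular;
- $x_1,x_1'\in[a,a+\mathrm e^{-N\Gamma}]$;
- $y_1=y_1'=1$, and all other outputs vanish.

Then
$$\mathrm{Prob}[\mathcal E]\succeq(\pi h/4)^{2N}\,\mathrm e^{-2N\Gamma}\,4^{-N}. \tag{14}$$

*Step 2: an upper bound for $\hat f$ on $\mathcal E$.* By lemma 1, $f_{D,0}=w_1\omega/\omega(x_1)$, where $\omega$ has roots $x_2,\dots,x_N$. Since $|\omega(x_1)|\ge|\omega(a)|$, (13) gives $|f_{D,0}|\preceq\mathrm e^{-N\Gamma}$ on $I$. Also $f_{D,0}(x_1')=1+O(N\mathrm e^{-N\Gamma})$. By (2), every validation residual of $\hat f$ is $\preceq\mathrm e^{-N\Gamma}$ in modulus. For $\varepsilon$ small enough, this implies $\frac12\le\hat f(x_1')\le2$.

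Expand $\hat f$ by lemma 1 with the validation inputs as nodes. For $|z|\le2$, (13) gives
$$|\ell_1(z)|\preceq\mathrm e^{N(U(z)-U(a))},\qquad|\ell_j(z)|\preceq\mathrm e^{NU(z)}(4/h)^N\quad(j\ge2).$$
By the definition of $\Gamma$,
$$|\hat f(z)|\preceq\mathrm e^{N(U(z)-U(a))},\qquad|z|\le2. \tag{15}$$

*Step 3: the bound is nearly attained on $I'$.* The function
$$v=N^{-1}\log|\hat f|-U+U(a)$$
is subharmonic in the connected domain $\{|z|<2\}\setminus(I\cup I')$ and upper semicontinuous on its closure. By step 2, $v\le C\varepsilon$ and $v(x_1')\ge-\varepsilon$ for large $N$.

Let $\varpi$ be the harmonic measure of $I'$ in this domain at $x_1'$. It is bounded below by a positive constant depending only on $h$, $a$ and $z_0$, because $x_1'\to a$. The two-constants theorem [11] gives
$$v(x_1')\le\varpi\max_{I'}v+(1-\varpi)C\varepsilon.$$
So some $x^*\in I'$ satisfies $|\hat f(x^*)|\succeq Q:=\mathrm e^{N(U(x^*)-U(a))}$.

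The potential $U$ is Lipschitz near $I'$. Cauchy's estimate on circles of radius $1/N$, together with (15), gives $|\hat f'|\preceq Q$ within distance $1/N$ of $x^*$. Thus $|\hat f|\ge|\hat f(x^*)|/2$ on a subinterval of $[0,1]$ of length $\succeq1$. Since $U(x^*)\ge\log(z_0-h)$,
$$\|\hat f\|_\rho^2\succeq Q^2\ge(z_0-h)^{2N}(4/h)^{2N}\mathrm e^{-2N\Gamma}\qquad\text{on }\mathcal E.$$
Multiply by (14) and let $\varepsilon\to0$. This gives
$$\liminf_{N\to\infty}\big(E\|\hat f\|_\rho^2\big)^{1/N}\ge\frac{\pi^2}4(z_0-h)^2\mathrm e^{-4\Gamma}.$$
Finally let $a\downarrow h$, so that $\Gamma\to0$, and then let $z_0\to1$ and $h\to0$. □

**Proof of theorem 5.** We choose integers $N_k$ and numbers $h_k$ recursively, with $N_1\ge24$, $N_{k+1}\ge2N_k$ and $0<h_k\le4^{-k}/2$. Give mass $1/N_k$ to each of the points
$$a_k=4^{-k},\qquad a_k'=a_k+h_k,\qquad z_k=2a_k,\qquad k\ge1,$$
and the remaining mass, at least $\frac34$, to $0$.

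Let $\phi$ be a leading eigenfunction of $L_K$ with $\|\phi\|_K=1$. Put $f_\rho=\phi/4$, and let $y-f_\rho(x)$ be an independent random sign. Then $|f_\rho|\le\frac14$. Since
$$\tfrac34\le\|K_0\|_\rho^2\le\|\phi\|_\rho^2\le\phi(0)^2+\tfrac14,$$
we have $|f_\rho(0)|\ge\frac16$, whatever choices are made.

Suppose that the stages before $k$ are fixed. Let $\mathcal S$ consist of $0$ and the atoms of those stages, and write $N=N_k$. Let $\mathcal E$ be the event that each of $D$ and $D'$ has exactly one input at $a_k$, with noise $1$, exactly one at $a_k'$, with noise $-1$, and all other inputs in $\mathcal S$. The mass outside $\mathcal S$ is at most $6/N$, so
$$\mathrm{Prob}[\mathcal E]\ge\Big(\frac{N-1}{4N}(1-6/N)^{N-2}\Big)^2\ge c_1$$
for an absolute constant $c_1>0$. Condition on $\mathcal E$. Below, $O_P$ and $o_P$ refer to $N_k\to\infty$. They are uniform in $h_k$ and in all later choices, because $\mathcal S$ is fixed and its masses $p_s$ are bounded below.

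For $s\in\mathcal S$, let $n_s,n_s'$ be the numbers of training and validation inputs at $s$. Both $n_s/N$ and $n_s'/N$ equal $p_s+o_P(1)$. Let $\bar y_s,\bar y_s'$ be the corresponding mean outputs, with empty means set to zero. Put
$$\xi_s=\sqrt N(\bar y_s'-\bar y_s)=O_P(1),\qquad v_s=\sqrt N(\bar y_s-\hat f(s)).$$
Let $R$ be the sum of the squared residuals of $\hat f$ at $a_k$ and $a_k'$. It is the same in $D$ and in $D'$. Comparing $\hat f$ with $f_{D,0}$ in (2) gives, when all $n_s$ are positive,
$$R+\sum_{s\in\mathcal S}\frac{n_s'}N\big(v_s^2+2v_s\xi_s\big)\le0. \tag{16}$$
Hence $v=O_P(1)$, $R=O_P(1)$ and $\hat f|_{\mathcal S}=f_\rho|_{\mathcal S}+o_P(1)$.

The Tikhonov estimator satisfies $\hat\lambda\hat f=N^{-1}\sum_i(y_i-\hat f(x_i))K_{x_i}$, also when $\hat\lambda=0$. Let $\mathbb K$ be the Gram matrix of $\mathcal S$, which is invertible. Evaluating this identity on $\mathcal S$ gives
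$$\sqrt N\hat\lambda\,\hat f|_{\mathcal S}=\mathbb K\,(p_sv_s)_{s\in\mathcal S}+o_P(1).$$
Because $|f_\rho(0)|\ge\frac16$, it follows that $\sqrt N\hat\lambda=O_P(1)$. Therefore $(p_sv_s)_s=\sqrt N\hat\lambda\,w+o_P(1)$, where $w=\mathbb K^{-1}f_\rho|_{\mathcal S}$ is deterministic and bounded. Now (16) yields
$$R\le-2\sqrt N\hat\lambda\,\langle w,\xi\rangle+o_P(1).$$
Exchanging $D$ and $D'$ shows that $\langle w,\xi\rangle$ has a symmetric law. We can thus fix $N_k$ so large that, with conditional probability at least $\frac13$, we have $R\le\frac14$ and $|\hat f|\le1$ on $\mathcal S$. In that case $\hat f(a_k)\ge\frac14$ and $\hat f(a_k')\le-\frac14$.

Apply lemma 1 with the nodes $\mathcal S\cup\{a_k,a_k'\}$ at the point $z_k$. The Lagrange polynomials of $a_k$ and $a_k'$ have opposite signs there and moduli at least $c_k/h_k$. The others are bounded by $C_k$. Here $c_k>0$ and $C_k$ do not depend on $h_k$. So we can fix $h_k$ small enough that $|\hat f(z_k)|\ge N^{3/2}+1$.

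Since $z_k$ has mass $1/N$, we conclude that $\|\hat f-f_\rho\|_\rho\ge N$ with probability at least $c_1/3$, for $N=N_k$ and every $k$. □
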